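# Density coupled solutions of Hamilton–Jacobi equations beyond caustics: polynomial-cost approximation for Hilbert–Schmidt data and a Gaussian density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the density coupled solution of Cui, Liu and Zhou after characteristics have crossed. The initial density is standard Gaussian, the Hessians of the data are bounded, and the Hessian blocks containing a space derivative have Hilbert–Schmidt norm at most $M$. We give a randomized scheme that evaluates the gradient of the solution using $(d\Lambda/\varepsilon)^{C(1+M^2)}$ characteristics. Its density weighted $L^2$ error exceeds that of the best potential with $\Lambda$-Lipschitz gradient by at most $\varepsilon$. The order $M^2$ of the exponent is optimal. If the Hamiltonian is also uniformly convex in the momentum and the Hessians are Lipschitz, the multivalued density and current are computed in space-time $L^1$ at polynomial cost, with no approximation term. In the same class, with $M$ an absolute constant and $d$ large, every algorithm needs $\exp(d^{1/5}/3)$ queries to evaluate the viscosity solution to constant accuracy, even at a point drawn from the coupling density.

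**Key words.** Hamilton–Jacobi equation, density coupling, caustics, multivalued solution, curse of dimensionality

**MSC codes.** 65M75, 65C05, 65Y20, 35F21

## 1. Introduction

We consider the high dimensional Hamilton–Jacobi (HJ) equation

$$\partial_tu+H(x,\nabla u)=0,\qquad u(\cdot,0)=g,\qquad (x,t)\in\mathbb R^d\times[0,T].\tag{1.1}$$

Cui, Liu and Zhou [1] draw initial points from a density $\rho_0$, follow the characteristics, and fit a gradient field to the resulting momenta. Before caustics form, this regression recovers $\nabla u$. Afterwards it defines a new object $\nabla\widehat\psi$, the gradient part of the mean momentum of all branches. Their aim is to ease the curse of dimensionality, but their error estimate is a posteriori and gives no bound on the cost. They ask how the new solution relates to the viscosity solution, and whether the scheme can be modified to compute the latter.

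For viscosity solutions, Darbon and Osher [2] use convexity to reduce pointwise evaluation to convex optimization. Park and Osher [3] prove linear convergence of a fixed-point iteration under a contraction condition that excludes caustics. After characteristics cross, their guarantee is asymptotic in the number of random starts. Bokanowski, Esteve-Yagüe and Tsai [4] obtain a posteriori bounds for a monotone residual and leave the scaling with dimension open.

Multivalued solutions describe semiclassical limits and can be computed by level set methods in phase space [5], at a cost exponential in $d$. Their integrals against test functions are easy Monte Carlo averages. Their values at a given point are much harder to obtain.

There are three difficulties. One must find the characteristics through the given point, although the shooting map is not injective. One must weight them correctly. Finally, one must project onto gradient fields, which is an elliptic problem in $\mathbb R^d$ with a singular coefficient.

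For standard Gaussian $\rho_0$, and under the Hilbert–Schmidt bounds of Assumption A below, we proceed as follows.

1. We guide a Gaussian bridge toward the target point, shooting one trial characteristic at each dyadic scale. This samples the branches at resolution $\sigma$, for typical targets, at a cost polynomial in $1/\sigma$ and independent of $d$.
2. We sum the action along a random walk driven by this sampler. The resulting potential competes with every potential with $\Lambda$-Lipschitz gradient, including neural networks of any size (Theorem 2.2).
3. For uniformly convex $H$ and Lipschitz Hessians, we remove the smoothing and compute the multivalued observables themselves, on average over time (Theorem 2.3).

We then prove that the viscosity solution cannot be computed at polynomial cost on this class (Theorem 2.4). Hence no efficient modification of the scheme computes it for all such data, although the multivalued solution is tractable. The exponent in Theorem 2.2 has the optimal order in $M$ (Theorem 2.5).

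Several ingredients have precedents. The Hilbert–Schmidt condition is the one in the Ramer–Kusuoka theory of nonlinear transformations of Gaussian measures [6, 7]. Guided bridges with importance weights are standard for conditioned diffusions [8, 9], and posterior sampling with diffusion priors is intractable in general under cryptographic assumptions [10]. The new estimate here is the dimension-free polynomial bound on the weights in Theorem 3.1. Converting such a bound into a sample size follows the principle of [11].

Our random walk is the proximal sampler of [12], analyzed under a Poincaré inequality in [13]. Weighted Poisson equations are solved by a related Markov operator in [14], where the variance bound contains a $d$-th power of the inverse bandwidth. Our lower bounds adapt Nazarov's random polytopes [15] and the idea, used in [10], of encoding function inversion in a conditional law.

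The results are complexity statements. We do not analyze the stochastic gradient training used in [1], and we make no claim about practical running times.

## 2. Density coupled solution and main results

### 2.1. Setting

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The density of $\mathcal N(0,vI_d)$ is $\mathsf N_v$. Throughout, $\rho_0=\gamma:=\mathcal N(0,I_d)$.

**Assumption A.** The functions $H$ and $g$ are $C^2$, and for some $L\ge1$ and $M\ge0$, at every point,

$$\|D^2H\|,\ \|D^2g\|\le L,\qquad \|H_{xx}\|_{HS},\ \|H_{xp}\|_{HS},\ \|D^2g\|_{HS}\le M .$$

Moreover, $|\nabla H(0,0)|+|\nabla g(0)|\le L$.

No Hilbert–Schmidt bound is imposed on $H_{pp}$. For example, take $H=|p|^2/2$ and $g(x)=F(d^{-1/2}\sum_i\sin x_i)$ with $F'$ and $F''$ bounded. Then $L$ and $M$ do not depend on $d$, although the trace norm of $D^2g$ can have order $\sqrt d$. If $F''(0)<0$, a caustic forms by time $1/|F''(0)|$.

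Constants $C,c>0$ depend only on $L$ and $T$ and may change from line to line. The characteristic issued from $\xi$ solves

$$\dot X_t=H_p(X_t,P_t),\qquad \dot P_t=-H_x(X_t,P_t),\qquad (X_0,P_0)=(\xi,\nabla g(\xi)).$$

**Lemma 2.1.** *Under Assumption A, the maps $X_t$ and $P_t$ are $C^1$ in $\xi$, and for $t\le T$,*

$$|X_t|+|P_t|\le C(1+|\xi|),\qquad \|DX_t\|+\|DP_t\|\le C,\qquad \|DX_t-I\|_{HS}\le CM .$$

The proof is in Appendix A. For $\xi\sim\gamma$, let $\rho_t$ be the law of $X_t$ and let $\mu_t(\cdot|x)$ be the law of $P_t$ given $X_t=x$. The mean of $\mu_t(\cdot|x)$ is the weighted momentum $\bar p(x,t)$. The least squares loss of [1] is the time integral of

$$\mathscr L_t(\psi)=\mathbb E|\nabla\psi(X_t)-P_t|^2 ,$$

and we minimize it at each time.

Let $\mathcal G_t$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\rho_t)$. The *density coupled solution* $\nabla\widehat\psi(\cdot,t)$ is the orthogonal projection of $\bar p(\cdot,t)$ onto $\mathcal G_t$. It solves $\nabla\cdot(\rho_t(\nabla\widehat\psi-\bar p))=0$.

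The Gaussian Poincaré inequality, applied to $\psi\circ X_t$, gives

$$\operatorname{Var}_{\rho_t}(\psi)\le C\|\nabla\psi\|^2_{L^2(\rho_t)}.\tag{2.1}$$

Thus any $\psi\in C^1$ with finite loss lies in $L^2(\rho_t)$. Cutting off and mollifying shows that $\nabla\psi\in\mathcal G_t$. For such $\psi$,

$$\mathscr L_t(\psi)=\mathscr L_t^*+\|\nabla\psi-\nabla\widehat\psi\|_{L^2(\rho_t)}^2,\qquad \mathscr L_t^*:=\mathbb E|\nabla\widehat\psi(X_t,t)-P_t|^2\le\mathbb E|P_t|^2 .\tag{2.2}$$

### 2.2. Main results

In the upper bounds, *cost* is the number of exact evaluations of $\xi\mapsto(X_t,P_t)$. The remaining work is $O(d)$ arithmetic operations and Gaussian draws per evaluation. For $H=|p|^2/2$, one evaluation amounts to one call to $\nabla g$.

**Theorem 2.2 (Density coupled solution).** *Suppose that Assumption A holds and $\rho_0=\gamma$. Let $t\in[0,T]$, $\Lambda\ge1$ and $0<\varepsilon\le1/2$. There is a randomized algorithm of cost at most $(d\Lambda/\varepsilon)^{C(1+M^2)}$ which, given $x$, returns a vector $\mathbf v(x)$ satisfying*

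$$\Big(\int\mathbb E|\mathbf v(x)-\nabla\widehat\psi(x,t)|^2\rho_t(dx)\Big)^{1/2}\le\inf_{\operatorname{Lip}(\nabla\psi)\le\Lambda}\|\nabla\psi-\nabla\widehat\psi(\cdot,t)\|_{L^2(\rho_t)}+\varepsilon .\tag{2.3}$$

Neither convexity nor absence of caustics is assumed. For fixed data, the infimum tends to zero as $\Lambda\to\infty$.

The *multivalued observables* are

$$\nu_f(x,t)=\rho_t(x)\int f(p)\,\mu_t(dp|x).$$

The choice $f=1$ gives the density, and the choices $f=p_i$ give the current.

**Theorem 2.3 (Multivalued solution).** *Suppose that Assumption A holds and $\rho_0=\gamma$. Suppose also that $H_{pp}\succeq L^{-1}I$, and that $D^2H$ and $D^2g$ are $L_3$-Lipschitz in operator norm, with $L_3\ge1$. Then $\rho_t$ has a density for almost every $t$. For $0<\varepsilon\le1/2$ there is a randomized algorithm of cost at most $(dL_3/\varepsilon)^{C(1+M^2)}$ per point $(x,t)$ whose output satisfies*

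$$\int_0^T\!\!\int_{\mathbb R^d}\mathbb E|\widetilde\nu_f(x,t)-\nu_f(x,t)|\,dx\,dt\le\varepsilon$$

*for every $1$-Lipschitz $f$ with $|f(0)|\le1$.*

In particular, let $t$ be uniform in $[0,T]$ and $x\sim\rho_t$. Apply the theorem with accuracy $(\varepsilon/d)^C$ and use Markov's inequality. The ratios $\widetilde\nu_{p_i}/\widetilde\nu_1$ then give $\bar p(x,t)$ within $\varepsilon$ with probability at least $1-\varepsilon$.

In the lower bounds, $H=|p|^2/2$ and $t=1$. A *query* at $y$ returns $g(y)$ and all existing derivatives of $g$ at $y$. Algorithms may be adaptive and randomized, and all other computation is free.

**Theorem 2.4 (Viscosity solution).** *There are absolute constants $C_0,d_0$ with the following property. For $d\ge d_0$, consider the compactly supported $g$ satisfying the hypotheses of Theorem 2.3 with $L=M=C_0$ and $L_3=C_0d$. No algorithm with at most $\exp(d^{1/5}/3)$ queries can, for every such $g$, take an input $x\sim\rho_1$ and return the viscosity solution $u(x,1)$ within $1/5$ with probability at least $2/3$. The same holds for $\nabla u(x,1)$, even if any answer is accepted where $u$ is not differentiable.*

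**Theorem 2.5 (Order of the exponent).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $1\le k\le d$, let $m\ge k$ be even, and take $L=2$, $M=2\sqrt k$, $\Lambda=m^{C_1}$ and $\varepsilon=1/10$. Any algorithm achieving (2.3) for all $g$ satisfying Assumption A needs at least $c_1m^k=c_1\Lambda^{M^2/(4C_1)}$ queries.*

Letting $m\to\infty$ also shows that the approximation term in (2.3) cannot be removed under Assumption A alone.

## 3. Guided shooting scheme

Fix $t$ and write $X=X_t$, $P=P_t$, $\rho=\rho_t$ and $K(\xi)=X(\xi)-\xi$. For an integer $n\ge1$ set

$$\sigma^2=\frac1{2^n-1},\qquad v_j=2^{n-j}\sigma^2\quad(0\le j\le n).$$

The resolution $\sigma$ always has this form. The letters $Z,Z_j,Z_j'$ denote independent standard Gaussian vectors.

The random point $O=X(\xi)+\sigma Z$ has density $\rho^\sigma=\rho*\mathsf N_{\sigma^2}$. Our aim is to sample $\pi(\cdot|y)$, the law of $\xi$ given $O=y$.

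### 3.1. Algorithm

**Algorithm 1 (one guided run with target $y$).** Set $W_0=0$. For $j=0,\dots,n$:

- Draw $Y_j=W_j+\sqrt{v_j-\sigma^2}\,Z_j'$.
- Shoot the characteristic from $Y_j$ and set $\zeta_j=y-K(Y_j)$.
- If $j<n$, set $W_{j+1}=\frac12(W_j+\zeta_j)+\frac12\sqrt{v_j}\,Z_j$.

Return the point $W_n=Y_n$ and the weight

$$w=\mathsf N_{v_0}(\zeta_0)\prod_{j=1}^n\frac{\mathsf N_{v_j}(\zeta_j-W_j)}{\mathsf N_{v_j}(\zeta_{j-1}-W_j)} .\tag{3.1}$$

A run costs $n+1$ characteristics and uses no Jacobian. Let $q_y$ be the law of its record $\omega=(W_j,Y_j)_{j\le n}$.

We compare $q_y$ with an unguided law $\mathbf P$. Under $\mathbf P$, the points $Y_j$ are drawn as above, while

$$W_0=0,\qquad W_{j+1}=W_j+\sqrt{v_{j+1}}\,Z_j,\qquad \xi=W_n,\qquad O=X(\xi)+\sigma Z .$$

Then $\xi\sim\gamma$. Given $W_j$, both $\xi$ and $Y_j$ have law $\mathcal N(W_j,(v_j-\sigma^2)I)$.

The guided transition to $W_{j+1}$ has density

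$$\frac{\mathsf N_{v_{j+1}}(W_{j+1}-W_j)\,\mathsf N_{v_{j+1}}(\zeta_j-W_{j+1})}{\mathsf N_{v_j}(\zeta_j-W_j)} .$$

Multiplying these densities by (3.1) gives the exact identity

$$w\,q_y(d\omega)=\mathsf N_{\sigma^2}(y-X(W_n))\,\mathbf P(d\omega)=\rho^\sigma(y)\,\mathbf P(d\omega\,|\,O=y).\tag{3.2}$$

So $R:=w/\rho^\sigma(y)$ is the likelihood ratio of the desired law with respect to $q_y$. Under $\mathbf P$, we always evaluate $w$ and $R$ at $y=O$.

### 3.2. Bound on the weights

**Theorem 3.1.** *Under Assumption A, for every $\delta\in(0,1)$,*

$$\mathbf P(R>\Theta)\le\delta,\qquad \Theta:=(2/\sigma)^{C(1+M^2)}\delta^{-C}.$$

*Proof.* We work under $\mathbf P$. Let $m_j=\mathbf E[K(\xi)|W_j]$, and put

$$\Delta_{-1}=K(\xi)-m_0,\qquad \Delta_j=K(\xi)-K(Y_j)\quad(0\le j\le n),\qquad \mathcal E=\sum_{j=0}^n\frac{|\Delta_{j-1}|^2}{v_j}.$$

Note that $\Delta_n=0$.

*Step 1: the guiding errors.* For $j<n$ define

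$$a_j=\frac{K(Y_j)-m_j}{\sqrt{v_j}},\qquad b_j=\frac{m_{j+1}-m_j}{\sqrt{v_j}} .$$

Reveal the Gaussian vectors in the order $Z_0',Z_0,Z_1',Z_1,\dots$. Given the preceding vectors, $a_j$ is a centered function of $Z_j'$, and $b_j$ is a centered function of $Z_j$. The Jacobian of each function is an average of values of $DK$, multiplied by a number at most one. By Lemma 2.1, its operator norm is at most a constant $L_1=L_1(L,T)\ge1$, and its Hilbert–Schmidt norm is at most $M_1=CM$.

Let $a$ be any one of these functions. The Gaussian Poincaré inequality, summed over the components, gives $\mathbf E|a|^2\le M_1^2$. Gaussian concentration for the Lipschitz function $|a|$ then gives $\mathbf P(|a|>M_1+s)\le e^{-s^2/(2L_1^2)}$. Since $|a|^2\le2M_1^2+2(|a|-M_1)_+^2$, we obtain

$$\mathbf E\exp\big(|a|^2/(8L_1^2)\big)\le2\exp\big(M_1^2/(4L_1^2)\big).$$

These estimates hold conditionally, for every value of the preceding vectors. We may therefore multiply the $2n$ bounds. By Markov's inequality, with probability at least $1-\delta$,

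$$\sum_{j<n}(|a_j|^2+|b_j|^2)\le C\big(n(1+M^2)+\log(1/\delta)\big).$$

Since $m_n=K(\xi)$, we have for $0\le j<n$

$$\frac{\Delta_j}{\sqrt{v_j}}=-a_j+\sum_{i=j}^{n-1}2^{-(i-j)/2}b_i,\qquad \frac{\Delta_{-1}}{\sqrt{v_0}}=\sum_{i=0}^{n-1}2^{-i/2}b_i .$$

Young's convolution inequality on $\ell^2$ yields, on the same event,

$$\mathcal E\le C\big(n(1+M^2)+\log(1/\delta)\big).\tag{3.3}$$

*Step 2: the logarithm of the weight.* Put $U_j=\xi+\sigma Z-W_j$. Then $\zeta_j-W_j=U_j+\Delta_j$ and $O-m_0=U_0+\Delta_{-1}$. With $D_j=\Delta_{j-1}-\Delta_j$, formula (3.1) becomes

$$\log\frac{w}{\mathsf N_{v_0}(O-m_0)}=\sum_{j=0}^n\frac{|U_j+\Delta_{j-1}|^2-|U_j+\Delta_j|^2}{2v_j}\le\mathcal A+\frac{\mathcal E}2,\qquad \mathcal A:=\sum_{j=0}^n\frac{U_j\cdot D_j}{v_j}.\tag{3.4}$$

The unknown vector $K(\xi)$ cancels in $D_j$. Hence $D_j$ is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $(W_i,Y_i)_{i\le j}$.

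Write $U_j=\sum_{i=j}^nI_i$, where $I_i=W_{i+1}-W_i$ for $i<n$ and $I_n=\sigma Z$. Then

$$\mathcal A=\sum_{i=0}^nI_i\cdot h_i,\qquad h_i=\sum_{j\le i}\frac{D_j}{v_j}.$$

The vector $h_i$ is $\mathcal F_i$-measurable. The increment $I_i$ is centered Gaussian, independent of $\mathcal F_i$, with covariance at most $v_iI$. Successive conditioning gives

$$\mathbf E\exp\Big(\mathcal A-\frac12\sum_iv_i|h_i|^2\Big)\le1 .$$

Since $\sqrt{v_i}\,h_i=\sum_{j\le i}2^{-(i-j)/2}D_j/\sqrt{v_j}$, Young's inequality gives

$$\sum_iv_i|h_i|^2\le12\sum_j\frac{|D_j|^2}{v_j}\le36\,\mathcal E .$$

Consequently $\mathcal A\le18\,\mathcal E+\log(1/\delta)$ with probability at least $1-\delta$.

*Step 3: normalization.* The ratio $\mathsf N_{v_0}(O-m_0)/\rho^\sigma(O)$ has mean one, so it is at most $1/\delta$ with probability at least $1-\delta$. Combining this with (3.3) and Step 2, we find that with probability at least $1-3\delta$,

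$$\log R\le C\big(n(1+M^2)+\log(1/\delta)\big).$$

Replace $\delta$ by $\delta/3$ and use $2^n\le(2/\sigma)^2$. ∎

**Corollary 3.2.** *Make $N\ge\Theta/\delta$ independent runs with target $y$, and call their outputs $(\xi_i,w_i)$.*

*(i) Select one $\xi_i$ with probability proportional to $w_i$. Its law $\widetilde\pi(\cdot|y)$ satisfies*

$$\int d_{TV}\big(\widetilde\pi(\cdot|y),\pi(\cdot|y)\big)\,\rho^\sigma(y)\,dy\le2\delta .$$

*(ii) For $F\in L^2(\gamma)$, let $\nu$ be the image of the measure $F\gamma$ under $X$. Then*

$$\int\mathbb E\Big|\frac1N\sum_iw_iF(\xi_i)-(\nu*\mathsf N_{\sigma^2})(y)\Big|\,dy\le3\sqrt\delta\,\|F\|_{L^2(\gamma)} .$$

*Proof.* By (3.2), the ratios $R_i=w_i/\rho^\sigma(y)$ have mean one. Symmetry and Jensen's inequality give, for every Borel set $E$,

$$\widetilde\pi(E|y)=\mathbb E\frac{NR_1\mathbf 1_E(\xi_1)}{\sum_iR_i}\ge\mathbb E\frac{NR_1\mathbf 1_E(\xi_1)}{R_1+N}=\mathbf E\Big[\frac{N\mathbf 1_E(\xi)}{R+N}\,\Big|\,O=y\Big].$$

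The mean total variation distance is therefore at most $\mathbf E[R/(R+N)]\le\delta+\Theta/N$. This proves (i).

The estimator in (ii) is unbiased by (3.2). Split each summand according to whether $R_i\le\Theta$. By a variance bound, the first part contributes at most

$$\big(N^{-1}\mathbf E[RF^2;R\le\Theta]\big)^{1/2}\le\sqrt\delta\,\|F\|_{L^2(\gamma)}.$$

The second part contributes at most $2\mathbf E[|F|;R>\Theta]\le2\sqrt\delta\,\|F\|_{L^2(\gamma)}$. ∎

## 4. Computing the solution beyond caustics

### 4.1. A finite difference form of the regression

For $\varphi\in L^2(\rho^\sigma)$ define

$$J(\varphi)=\sigma^{-2}\,\mathbb E\operatorname{Var}\big(\varphi(X+\sigma Z)-\sigma P\cdot Z\,\big|\,\xi\big).$$

Write $S\varphi=\varphi*\mathsf N_{\sigma^2}$. For some $r>0$, the density $\rho^\sigma(y)$ is bounded below by a positive multiple of $\exp(-(|y|+r)^2/(2\sigma^2))$. The Cauchy–Schwarz inequality then shows that $S\varphi$ is finite and smooth on $\mathbb R^d$, with

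$$\nabla S\varphi(x)=\sigma^{-1}\mathbb E[Z\varphi(x+\sigma Z)].\tag{4.1}$$

The coordinates of $Z$ are orthonormal and centered. Bessel's inequality therefore gives, for every $p\in\mathbb R^d$,

$$\sigma^2|\nabla S\varphi(x)-p|^2\le\operatorname{Var}\big(\varphi(x+\sigma Z)-\sigma p\cdot Z\big).\tag{4.2}$$

Define a Markov operator $Q$ and a function $b$ by

$$Q\varphi(y)=\mathbb E[S\varphi(X)\,|\,O=y],\qquad b(y)=\mathbb E[P\cdot(O-X)\,|\,O=y].$$

The function $b$ has mean zero under $\rho^\sigma$, and $\|b\|_{L^2(\rho^\sigma)}\le C\sigma\sqrt d$.

**Lemma 4.1.** *On mean-zero functions in $L^2(\rho^\sigma)$, the operator $Q$ has norm at most $1-\lambda$, where $\lambda=c\sigma^2$. Set $\varphi_\sigma=\sum_{k\ge0}Q^kb$ and $\psi_\sigma=S\varphi_\sigma$. For every $\psi$ with $\Lambda$-Lipschitz gradient,*

$$\mathscr L_t(\psi_\sigma)^{1/2}\le\mathscr L_t(\psi)^{1/2}+\sigma\Lambda\sqrt d .\tag{4.3}$$

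*Proof.* In $L^2(\rho^\sigma)$ we have $\langle\varphi_1,Q\varphi_2\rangle=\mathbb E[S\varphi_1(X)S\varphi_2(X)]$. Thus $Q$ is self-adjoint and nonnegative, and it fixes constants. For mean-zero $\varphi$, inequality (2.1) and inequality (4.2) with $p=0$ give

$$\langle\varphi,Q\varphi\rangle=\operatorname{Var}_\rho(S\varphi)\le C\|\nabla S\varphi\|_{L^2(\rho)}^2\le C\sigma^{-2}\langle\varphi,(I-Q)\varphi\rangle .$$

This proves the norm bound.

Expanding the variance in $J$, we find

$$\sigma^2J(\varphi)=\langle\varphi,(I-Q)\varphi\rangle-2\langle\varphi,b\rangle+\sigma^2\mathbb E|P|^2 .$$

Since $(I-Q)\varphi_\sigma=b$, the function $\varphi_\sigma$ minimizes $J$. Use (4.2), then minimality, and then the Gaussian Poincaré inequality in $Z$:

$$\mathscr L_t(\psi_\sigma)\le J(\varphi_\sigma)\le J(\psi)\le\mathbb E|\nabla\psi(X+\sigma Z)-P|^2 .$$

The triangle inequality gives (4.3). ∎

### 4.2. Algorithm and proof of Theorem 2.2

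**Algorithm 2 (evaluation of $\nabla\psi_\sigma(x)$).** The parameters are a length $\ell$, a sample size $m$, a radius $r$ and a tolerance $\delta$.

- Draw $Z$ and set $O_0=x+\sigma Z$.
- For $k=0,\dots,\ell-1$, draw $\xi_k\sim\widetilde\pi(\cdot|O_k)$ by Corollary 3.2(i). Set $O_{k+1}=X(\xi_k)+\sigma Z_{k+1}$ with fresh noise.
- Form
$$\Gamma=\frac Z\sigma\sum_{k<\ell}P(\xi_k)\cdot\big(O_k-X(\xi_k)\big)$$
and project it onto the ball of radius $r$ centered at the origin.

Return the average $\mathbf v(x)$ of $m$ independent repetitions.

**Lemma 4.2.** *For $0<\varepsilon\le1/2$, the parameters can be chosen so that*

$$\int\mathbb E|\mathbf v-\nabla\psi_\sigma|^2\,d\rho\le\varepsilon^2$$

*at cost at most $(d/\varepsilon)^C(2/\sigma)^{C(1+M^2)}$.*

*Proof.* Let $x\sim\rho$. Norms of random vectors are taken over both $x$ and the randomness of the algorithm.

First consider the ideal algorithm, which uses $\pi$ in place of $\widetilde\pi$. Then $(O_k)$ is a stationary chain with transition operator $Q$, and each pair $(\xi_k,O_k)$ has the law of $(\xi,O)$. By (4.1),

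$$\mathbb E[\Gamma|x]=\nabla S\Big(\sum_{k<\ell}Q^kb\Big)(x).$$

By (4.2) and Lemma 4.1, this differs from $\nabla\psi_\sigma$ by at most $C\sqrt d\,(1-\lambda)^\ell/\lambda$ in $L^2(\rho)$.

Hölder's inequality and stationarity give $\|\Gamma\|_{L^4}\le B:=C\ell d^{3/2}$. Averaging $m$ copies leaves an $L^2$ error at most $B/\sqrt m$. Projecting the copies adds at most $B^2/r$.

Now couple the ideal and the actual algorithms, using a maximal coupling at each call to the sampler until they first disagree. Every input in the ideal algorithm has law $\rho^\sigma$. By Corollary 3.2(i), a disagreement has probability at most $2m\ell\delta$. Both outputs have norm at most $r$. The total $L^2$ error is thus at most

$$\frac{C\sqrt d\,(1-\lambda)^\ell}{\lambda}+\frac B{\sqrt m}+\frac{B^2}r+2r\sqrt{2m\ell\delta}.$$

Choose $\ell$, $m$, $r$ and $1/\delta$, in this order, so that each term is at most $\varepsilon/4$. All four can be taken at most $(d/(\varepsilon\sigma))^C$. The cost is $m\ell(n+1)\lceil\Theta/\delta\rceil$. ∎

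*Proof of Theorem 2.2.* Let $\psi$ have $\Lambda$-Lipschitz gradient. Put $a=\|\nabla\psi-\nabla\widehat\psi\|_{L^2(\rho)}$ and $\eta=\sigma\Lambda\sqrt d$. By (2.2) and (4.3),

$$\|\nabla\psi_\sigma-\nabla\widehat\psi\|_{L^2(\rho)}^2\le a^2+2\eta\,\mathscr L_t(\psi)^{1/2}+\eta^2\le(a+\eta)^2+C\eta\sqrt d .$$

Take the largest admissible $\sigma\le c\varepsilon^2/(d\Lambda)$, with $c$ small. Then $\|\nabla\psi_\sigma-\nabla\widehat\psi\|_{L^2(\rho)}\le a+\varepsilon/2$. Apply Lemma 4.2 with accuracy $\varepsilon/2$ and take the infimum over $\psi$. ∎

### 4.3. Multivalued observables

Let $s_t(\xi)$ be the smallest singular value of $DX_t(\xi)$. The next lemma says that a characteristic spends little time close to focusing. It is proved in Appendix B.

**Lemma 4.3.** *Suppose that Assumption A holds and $H_{pp}\succeq L^{-1}I$. For every $\xi$ and every $\eta>0$,*

$$\big|\{t\in[0,T]:s_t(\xi)\le\eta\}\big|\le Cd\eta .$$

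*Proof of Theorem 2.3.* By Lemma 4.3 and Fubini's theorem, for almost every $t$ the matrix $DX_t$ is invertible almost everywhere. For these $t$, the measure $\rho_t$ has a density.

Put $F=f\circ P_t$, so that $\nu_f(\cdot,t)$ is the image of $F\gamma$ under $X_t$. We have $\operatorname{Lip}F\le C$ and $|F|\le C(1+|\xi|)$. Let $\widetilde\nu_f(x,t)$ be the estimator of Corollary 3.2(ii) with target $x$. Its mean $L^1$ distance from $\nu_f*\mathsf N_{\sigma^2}$ is at most $C\sqrt{d\delta}$. It remains to bound the smoothing error.

By Appendix A, the matrix $A=DX_t$ is $CL_3$-Lipschitz in $\xi$, and hence so is $s_t$. For $0<\eta\le1$ and $h\in\mathbb R^d$ set

$$\chi=\min\{1,(s_t/\eta-1)_+\},\qquad V=F\chi A^{-1}h,$$

with $V=0$ where $\chi=0$. The field $V$ is locally Lipschitz, and almost everywhere

$$|V|+\|DV\|\le C(1+|\xi|)L_3\eta^{-2}|h| .$$

For $\phi\in C_c^1$, Gaussian integration by parts gives

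$$\big|\mathbb E[F\chi\,h\cdot\nabla\phi(X_t)]\big|=\big|\mathbb E[\phi(X_t)(\xi\cdot V-\operatorname{div}V)]\big|\le Cd^{3/2}L_3\eta^{-2}|h|\,\|\phi\|_\infty .$$

Apply this to $\phi(\cdot+\tau h)$, integrate over $\tau\in[0,1]$, and average over $h=\sigma Z$. It follows that convolution with $\mathsf N_{\sigma^2}$ changes the image of $F\chi\gamma$ by at most $C\sigma d^2L_3\eta^{-2}$ in $L^1$.

The image of $F(1-\chi)\gamma$ has total variation at most $C\sqrt d\,\gamma(s_t\le2\eta)^{1/2}$. By Lemma 4.3 and the Cauchy–Schwarz inequality, the time integral of this quantity is at most $Cd\sqrt\eta$. Altogether,

$$\int_0^T\!\!\int\mathbb E|\widetilde\nu_f-\nu_f|\,dx\,dt\le C\big(\sqrt{d\delta}+\sigma d^2L_3\eta^{-2}+d\sqrt\eta\big).$$

Choose $\delta=c\varepsilon^2/d$, $\eta=c\varepsilon^2/d^2$, and the largest admissible $\sigma\le c\varepsilon\eta^2/(d^2L_3)$. The cost $(n+1)\lceil\Theta/\delta\rceil$ has the stated bound. ∎

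## 5. Lower bounds

In this section $H=|p|^2/2$ and $t=1$, so $X=\xi+\nabla g(\xi)$ and $P=X-\xi$. Constants are absolute. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 5.1. The viscosity solution

We construct wells that almost no particle enters, but that lie within bounded distance of most particles.

*Proof of Theorem 2.4.* All limits are taken as $d\to\infty$.

*Step 1: a random polytope.* Put

$$\theta=d^{1/5},\qquad N=\lceil\theta/\bar\Phi(\theta)\rceil,\qquad r=\sqrt d\,(1+1/\theta),\qquad \beta=(\theta+1)e^{-\theta/2}.$$

Let $a_1,\dots,a_N$ be independent with law $\mathcal N(0,I/d)$. For each fixed $y$ with $|y|\le r$,

$$\sum_i\mathbb P(a_i\cdot y\ge\theta+2)\le N\bar\Phi(\theta+\tfrac12)\le Ne^{-\theta/2}\bar\Phi(\theta)\le\beta .\tag{5.1}$$

Let $E$ be the event that both of the following hold:

- (a) $|a_i\cdot a_j-\delta_{ij}|\le d^{-1/4}$ for all $i,j$;
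- (b) for every $|y|\le r$, at most $d$ indices satisfy $a_i\cdot y>\theta+3$.

By Bernstein's inequality, (a) fails with probability at most $2N^2e^{-c\sqrt d}$. This tends to zero because $\log N\le\theta^2$.

For (b), take a $\frac12$-net of the ball with at most $(1+4r)^d$ points. Under (a) we have $|a_i|\le2$. A violation of (b) then produces a net point $y'$ and $d$ indices with $a_i\cdot y'\ge\theta+2$. By independence and (5.1), this has probability at most $(1+4r)^d\beta^d\to0$. Hence $\mathbb P(E)\to1$.

*Step 2: the initial condition.* Fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $(-\infty,0]$ and $\kappa=1$ on $[1,\infty)$. On $E$ set

$$s_i(y)=(a_i\cdot y-\theta-3)_+,\qquad h=\sum_is_i^8,\qquad g(y)=-20\,\kappa(h(y))\,\kappa(r-|y|).$$

Off $E$ set $g=0$.

Derivatives of $h$ matter only where $|y|\le r$ and $h\le1$. There, (b) and Hölder's inequality give $\sum s_i^7\le d^{1/8}$ and $\sum s_i^6\le d^{1/4}$. By (a),

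$$|\nabla h|^2\le64\Big(\sum_is_i^{14}+d^{-1/4}\big(\textstyle\sum_is_i^7\big)^2\Big)\le128,$$

$$\|D^2h\|_{HS}^2=56^2\sum_{i,j}s_i^6s_j^6(a_i\cdot a_j)^2\le56^2\Big(4\sum_is_i^{12}+d^{-1/2}\big(\textstyle\sum_is_i^6\big)^2\Big)\le5\cdot56^2 .$$

By (b), we also have $\|D^3h\|\le Cd$ there. On the shell $r-1\le|y|\le r$, the Hessian of $|y|$ has Hilbert–Schmidt norm $\sqrt{d-1}/|y|\le1$.

The chain rule now gives $|\nabla g|+\|D^2g\|_{HS}\le C_0$ and $\operatorname{Lip}(D^2g)\le C_0d$. Since $\nabla g(0)=0$, the function $g$ belongs to the stated class.

*Step 3: the solution at a typical point.* Let $\xi\sim\gamma$ be independent of the $a_i$. With probability tending to one, $E$ holds and

$$\sqrt d\,(1-1/\theta)\le|\xi|\le r-7,\qquad \theta-1\le\max_ia_i\cdot\xi<\theta+2 .$$

The lower bound on the maximum follows from $(1-\bar\Phi(\theta))^N\le e^{-\theta}$, and the upper bound from (5.1). On this event, $g$ vanishes on the ball of radius $\frac12$ about $\xi$. Therefore $x:=X(\xi)=\xi$.

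Choose $i$ attaining the maximum and put $y=x+5a_i/|a_i|^2$. Then $|y-x|\le6$, $|y|\le r-1$ and $s_i(y)\ge1$, so $g(y)=-20$. The Hopf–Lax formula gives

$$u(x,1)=\min_z\big\{g(z)+\tfrac12|x-z|^2\big\}\le-2 .$$

Every minimizer $z$ has $g(z)<0$, and hence $|x-z|\ge\frac12$. The Lipschitz function $u(\cdot,1)$ is almost surely differentiable at $\xi$, and then $\nabla u(x,1)=x-z$. Thus $|\nabla u(x,1)|\ge\frac12$.

*Step 4: indistinguishability.* Run the algorithm with input $\xi$ and initial condition zero. Its queries are independent of the $a_i$. By (5.1), $g$ vanishes near all of them except with probability at most $e^{\theta/3}\beta\to0$. So, with probability tending to one, this run coincides with the run on $g$ with input $X(\xi)$.

For the zero initial condition, the output has norm at most $1/5$ with probability at least $2/3$. By Step 3, the algorithm then fails on the random $g$ with probability at least $2/3-o(1)$. This contradicts the assumed success probability, for both $u$ and $\nabla u$. ∎

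**Remark 5.1.** Allowing an approximation term as in (2.3) does not help. In these examples, $u=u(\cdot,1)$ is $C_0$-Lipschitz and $D^2u\preceq I$. Thus, as measures, $\|D^2u\|_{HS}\le2d-\Delta u$, and Gaussian integration by parts gives $\int\|D^2u\|_{HS}\,d\gamma\le Cd$.

For small $\alpha>0$, put $\psi(x)=\mathbb E\,u(x\cos\alpha+Z\sin\alpha)/\cos\alpha$. Then $\operatorname{Lip}(\nabla\psi)\le C/\alpha$. Differentiating along the rotation, first for mollified $u$, gives $\|\nabla\psi-\nabla u\|_{L^1(\gamma)}\le C\alpha d$.

Both gradients are bounded, and $\mathbb E\,d_{TV}(\rho_1,\gamma)\le\beta$. Hence, with $\Lambda=Cd$, the approximation term for $\nabla u$ is at most $1/20$ with probability tending to one. By Chebyshev's inequality, Step 4 also excludes (2.3) with $\nabla u$ in place of $\nabla\widehat\psi$ and $\varepsilon=1/20$.

### 5.2. The order of the exponent

*Proof of Theorem 2.5.* We take $d=k$. For $d>k$, let $g$ depend only on the first $k$ coordinates; the others then supply only independent randomness. Let $\eta>0$ be a small absolute constant, fixed at the end. Powers of $m\ge2$ absorb constants that depend on $\eta$.

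*Step 1: random labels.* Partition $\mathbb R^k$, up to a null set, into the $m^k$ cells

$$\{\xi:s_i<m\Phi(\xi_i)<s_i+1\text{ for all }i\},\qquad s\in\{0,\dots,m-1\}^k .$$

They have equal Gaussian mass. Take a smooth cutoff $\chi$ supported in $[\frac\eta{4k},1-\frac\eta{4k}]$ and equal to one on $[\frac\eta{2k},1-\frac\eta{2k}]$, with $|\chi^{(j)}|\le C(k/\eta)^j$ for $j\le2$. Put $\chi_s(\xi)=\prod_i\chi(m\Phi(\xi_i)-s_i)$. Call the interior of $\{\chi_s=1\}$ the core of cell $s$. The cores have total mass at least $1-\eta$.

Give the cells independent uniform labels $\ell_s\in\{1,\dots,\lceil m^2/\eta\rceil\}^k$. The labels are distinct with probability at least $1-\eta$. Define

$$g(\xi)=-\tfrac12|\xi|^2+\tau\sum_s\chi_s(\xi)\,\ell_s\cdot\xi .$$

The supports of the $\chi_s$ are disjoint, and $|\xi|\le m^C$ on them. For a suitable $\tau=m^{-C}$ we therefore have $\|D^2g\|\le2$, and so $\|D^2g\|_{HS}\le2\sqrt k$. Since $m$ is even, $\nabla g(0)=0$. On the core of cell $s$ we have $X=\tau\ell_s$.

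*Step 2: a good potential.* Suppose that the labels are distinct. Let $c_s=\sqrt{2/\pi}\,(\operatorname{sign}\xi_i)_{i\le k}$, which is constant on cell $s$. Let $B$ be a radial cutoff with a fixed smooth profile, equal to one near zero and supported in the ball of radius $1/3$. Set

$$\psi(x)=\tfrac12|x|^2-\sum_sc_s\cdot(x-\tau\ell_s)\,B(x/\tau-\ell_s).$$

Then $\operatorname{Lip}(\nabla\psi)\le m^{C_1}=\Lambda$ and $|\nabla\psi(x)-x|\le C\sqrt k$. On the core of cell $s$, we have $\nabla\psi(X)-P=\xi-c_s$. Hence

$$\mathscr L_1(\psi)\le(1-2/\pi+C\sqrt\eta)\,k,$$

with $C$ independent of $\eta$. By (2.2) and (2.3), the output of the algorithm satisfies, for small $\eta$,

$$\|\mathbf v(X)-P\|_{L^2}\le\|\nabla\psi-\nabla\widehat\psi\|_{L^2(\rho_1)}+(\mathscr L_1^*)^{1/2}+\tfrac1{10}\le\sqrt{2\mathscr L_1(\psi)}+\tfrac1{10}\le0.96\sqrt k .\tag{5.2}$$

*Step 3: few queries cannot locate the cell.* Suppose that the algorithm makes at most $\eta m^k$ queries. Each query reveals at most one label. Let $s$ be the cell containing $\xi$.

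Consider an auxiliary run with input $\tau\ell_s$, in which the oracle uses a freshly sampled label for cell $s$. This run is independent of $\xi$. It therefore queries cell $s$ with probability at most $\eta$.

Let $E$ be the event that the labels are distinct, that $\xi$ lies in a core, and that the auxiliary run does not query cell $s$. Then $\mathbb P(E)\ge1-3\eta$, and on $E$ the real and auxiliary runs coincide. So on $E$ we have $\mathbf v(X)-P=\xi-\xi'$, where $\xi'$ is the input minus the output of the auxiliary run.

Since $\xi'$ is independent of $\xi$, the variable $|\xi_i-\xi_i'|$ stochastically dominates $|\xi_i|$. Consequently

$$\mathbb E\big[|\mathbf v(X)-P|^2;E\big]\ge k\big(\mathbb E\min\{\xi_1^2,\eta^{-1/2}\}-3\sqrt\eta\big)\ge0.98\,k$$

for small $\eta$. This contradicts (5.2), and we may take $c_1=\eta$. ∎

## 6. Conclusion

For a standard Gaussian density and Hilbert–Schmidt bounded data, the density coupling regression can be solved at polynomial cost after caustics have formed, up to the best approximation error at a prescribed smoothness. With uniform convexity and Lipschitz Hessians, the multivalued observables can be computed in space-time $L^1$ without this term. The viscosity solution is intractable on the same class, because it can be determined by characteristics that carry almost no mass.

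Some questions remain open.

- Do the upper bounds extend to Schatten norms of finite order greater than two?
- Which non-Gaussian densities admit a similar sampler?
- Under which conditions does the approximation term in (2.3) decay at a polynomial rate in $\Lambda$?

## Appendix A. Proof of Lemma 2.1

The Hamiltonian vector field is $C^1$ and $L$-Lipschitz, and its norm at the origin is at most $L$. This gives global existence, $C^1$ dependence on $\xi$, and the growth bound.

The matrices $A=DX_t$ and $B=DP_t$ solve

$$\dot A=H_{px}A+H_{pp}B,\qquad \dot B=-H_{xx}A-H_{xp}B,\qquad (A,B)|_{t=0}=(I,D^2g).\tag{A.1}$$

Grönwall's inequality bounds their operator norms. The pair $(A-I,B)$ solves the same system with the added source $(H_{px},-H_{xx})$ and initial value $(0,D^2g)$. Both have Hilbert–Schmidt norm at most $2M$. Grönwall's inequality in that norm gives $\|A-I\|_{HS}\le CM$.

Finally, suppose that $D^2H$ and $D^2g$ are $L_3$-Lipschitz. The coefficients and initial values of (A.1) at $\xi$ and at $\xi'$ differ by at most $CL_3|\xi-\xi'|$. Hence $A$ is $CL_3$-Lipschitz, as used in Section 4.3. ∎

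## Appendix B. Proof of Lemma 4.3

We use a quantitative form of the classical monotonicity of the Maslov index. Fix $\xi$ and let $E=\binom AB$. By (A.1), the matrix $A^\top B$ is symmetric for all $t$, and $|Ee|\ge e^{-LT}$ for every unit vector $e$. We may assume that $\eta\le e^{-LT}/2$, since otherwise the claim is trivial.

For $z\in[\eta,1]$,

$$G_z:=(A-\mathrm izB)^\top(A+\mathrm izB)=A^\top A+z^2B^\top B$$

is positive definite. Hence $\det(A+\mathrm izB)$ has a continuous argument $\vartheta(t,z)$ on $[0,T]\times[\eta,1]$. Jacobi's formula and (A.1) give

$$-\partial_t\vartheta=z\operatorname{tr}\big[G_z^{-1}(B^\top\dot A-A^\top\dot B)\big]=z\operatorname{tr}\big[G_z^{-1}E^\top D^2H\,E\big].\tag{B.1}$$

At $z=1$ we have $G_1=E^\top E$, so $|\partial_t\vartheta(t,1)|\le Ld$. For fixed $t$, the determinant is a polynomial in $z$ of degree at most $d$ with no zero on $[\eta,1]$. The argument of each linear factor changes by at most $\pi$ along this segment. Therefore

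$$|\vartheta(T,\eta)-\vartheta(0,\eta)|\le(LT+2\pi)d .\tag{B.2}$$

Uniform convexity in $p$ and Young's inequality give

$$E^\top D^2H\,E\succeq\frac1{2L}B^\top B-CA^\top A .$$

Since $\operatorname{tr}(G_\eta^{-1}A^\top A)\le d$, identity (B.1) implies

$$-\partial_t\vartheta(t,\eta)\ge\frac\eta{2L}\operatorname{tr}(G_\eta^{-1}B^\top B)-C\eta d .$$

The trace on the right is nonnegative. If $s_t(\xi)\le\eta$, choose a unit vector $e$ with $|Ae|\le\eta$. Then $|Be|\ge e^{-LT}/2$, and

$$\operatorname{tr}(G_\eta^{-1}B^\top B)\ge\frac{|Be|^2}{|Ae|^2+\eta^2|Be|^2}\ge\frac c{\eta^2}.$$

Integrating in $t$ and using (B.2) gives $(c/\eta)\,|\{t:s_t(\xi)\le\eta\}|\le Cd$. ∎
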